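# Accurate Partition Functions from Crude Entrywise Low Rank of Block Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor methods estimate the partition function of a Markov random field (MRF) by compressing the tensors that appear when regions of the model are summed out. They presume that these tensors are close to low rank. We prove that an entrywise form of this presumption suffices for efficient inference. Consider an MRF on a square grid, with hard constraints allowed. Suppose that the boundary tensor of every block of the dyadic subdivision is, entry by entry, within a factor $C$ of some tensor train of rank $r$. The trains are not given, and $C$ may be polynomially large. We compute the partition function to relative error $\varepsilon$, deterministically, in time polynomial in the input length, $C$, $r$ and $1/\varepsilon$. The result extends to MRFs supplied with a hierarchy of blocks of bounded width. With Frobenius error in place of entrywise error, the problem is NP-hard already at rank two. As an application we obtain a deterministic fully polynomial approximation scheme for the ferromagnetic square-grid Ising model with arbitrary external fields and couplings up to and including the critical value.

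## 1. Introduction

Exact inference in an MRF is expensive because summing out a region leaves a tensor with one index for each boundary variable. Novikov et al. (2014) proposed to keep the intermediate tensors in the Tensor Train (TT) format and to round them after every step. Renormalization methods in statistical physics rest on the same idea (Levin & Nave, 2007). These methods are often very accurate, and the usual explanation is that the boundary tensors have good low-rank approximations.

This explanation has a gap. Rounding controls the error in the Frobenius norm, but the rest of the model may put all its weight on entries that this norm does not see. Accordingly, the guarantee of Novikov et al. measures the error against a product of operator norms rather than against the partition function $Z$, and it does not bound the ranks. Entrywise relative error would be safe. However, it is unclear how to find an approximation that is good in exponentially many entries, and every step would seem to need very high precision.

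We ask whether the *existence* of low-rank approximations makes $Z$ computable. For entrywise approximations of the blocks of a hierarchical subdivision the answer is yes, even if the approximations are off by polynomial factors. Our algorithm never constructs them. It keeps a short weighted list of configurations on each interface between blocks, and low rank is used only to prove that the lists stay short.

The paper contributes the following.

- **A deterministic algorithm** that returns $Z$ within a factor $e^{\pm\varepsilon}$ on every input. Given a hierarchy of bounded width, its running time is polynomial in the input length, $1/\varepsilon$ and the *coarse rank* of the block tensors, which is rank times entrywise distortion (theorem 1). For grids, this gives the statement in the abstract (corollary 1).
- **A randomized variant** that also samples from the MRF. In place of low rank it needs only that the maximal leakage of information into each interface is logarithmic (theorem 2).
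- **A hardness result** showing that Frobenius approximability is insufficient when hard constraints are allowed, even at rank two and exponentially small error (theorem 3).
- **Polynomial bounds on the coarse rank** for three classes of square-grid models (theorems 4–6). The first is positive pairwise models in which the boundary influence stays bounded away from one, without having to decay. The second is Ising ferromagnets with arbitrary fields and couplings at most critical. The third, with high probability, is the Gaussian random-field Ising model at any fixed positive temperature.

Our polynomials have large degree, and we make no claim about practical speed.

Sec. 2 discusses earlier work and sec. 3 fixes notation. Sec. 4 introduces the coarse rank and our rounding operation, and sec. 5 defines block tensors. The algorithm and its guarantees are in sec. 6, and the applications are in sec. 7. Proofs are in the supplementary material at the end.

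## 2. Related work

Three lines of work are relevant: tensor contraction, approximate counting, and sparsification.

The TT-format is due to Oseledets (2011). Our order of contraction is that of tensor renormalization (Levin & Nave, 2007; Xie et al., 2012), which has been adapted to nonnegative tensors (Bal et al., 2017). Gray & Chan (2022) and Manabe & Pan (2026) compress contractions on general graphs. The algorithms closest to ours replace truncation by sampling (Ferris, 2015; Huggins et al., 2017) or merge particle populations along a tree (Lindsten et al., 2017). We know of no polynomial-time guarantee for these methods that assumes only low-rank approximability. Rigorous results are available for random tensors with a positive bias (Jiang et al., 2024) and under convergence of a cluster expansion (Midha et al., 2026). In spirit, our result resembles that of Landau et al. (2015), who passed from the existence of TT-approximations to an algorithm for gapped quantum chains.

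Deterministic approximation schemes usually rely on exponential decay of correlations (Weitz, 2006; Yin & Zhang, 2013) or on a zero-free region (Patel & Regts, 2017). Their exponents deteriorate near a phase transition. Some assumption is needed even on planar graphs (Goldberg et al., 2012). The Ising ferromagnet with fields of one sign has a randomized scheme (Jerrum & Sinclair, 1993). With mixed signs it is #BIS-hard on general graphs (Goldberg & Jerrum, 2007); see Liu & Yin (2026) for a subexponential algorithm for #BIS. On lattices, Ding et al. (2021) prove strong spatial mixing for arbitrary fields strictly above the critical temperature. Lubetzky & Sly (2012) use crossing estimates to prove polynomial mixing at the planar critical point in zero field. El Alaoui et al. (2023) give a randomized sampler for the random-field model under weak spatial mixing. We are not aware of a published deterministic scheme at the critical point with arbitrary fields.

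Our rounding step uses known tools. Sensitivity sampling, and bounds on total sensitivity by dimension, come from the theory of coresets (Langberg & Schulman, 2010). Alternating merges and reductions is also standard there (Har-Peled & Mazumdar, 2004). We use the maximal-volume argument familiar from cross approximation (Goreinov & Tyrtyshnikov, 2001) and pessimistic estimators (Raghavan, 1988). What we add is that these tools can be applied to one interface at a time in a network with cycles, and that the coarse rank survives all earlier reductions.

## 3. Notation

An MRF has $n$ variables with values in $[d]=\{1,\dots,d\}$ and $m$ nonnegative factors $\mathbf\Psi_1,\dots,\mathbf\Psi_m$. Each variable is an argument of some factor. We put

$$\widehat{\mathbf P}(\boldsymbol x)=\prod_{\ell=1}^m\mathbf\Psi_\ell(\boldsymbol x),\qquad Z=\sum_{\boldsymbol x}\widehat{\mathbf P}(\boldsymbol x),\qquad \mathbf P=\widehat{\mathbf P}/Z\quad\text{if } Z>0 .$$

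Inequalities between arrays are entrywise, and $\odot$ is the entrywise product. We write $a=e^{\pm\varepsilon}b$ for $e^{-\varepsilon}b\le a\le e^{\varepsilon}b$, and always take $0<\varepsilon\le1$. The *overlap* of distributions $\nu,\nu'$ is $\sum_s\min\{\nu(s),\nu'(s)\}$. It equals one minus their total variation distance, and is the largest probability of agreement in a coupling.

Factors are given as tables of rationals, and $\mathsf{len}$ is the bit length of the input. Irrational entries are first approximated within $e^{\pm\varepsilon/m}$. This changes $Z$ by a factor $e^{\pm\varepsilon}$, and the parameter $R$ of sec. 5 by a factor of at most $e^2$.

A tensor has TT-rank at most $r$ if $\mathbf G(x_1,\dots,x_p)=G_1[x_1]\cdots G_p[x_p]$ for real matrices with at most $r$ rows and columns.

## 4. Coarse rank

The *coarse rank* of a nonnegative matrix $H$ is

$$\operatorname{cr}(H)=\inf\{\,C\cdot\operatorname{rank}G:\ C\ge1,\ \ G\le H\le CG\,\}.$$

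For each nonzero column $\tau$ of $H$ let $P_H(x\mid\tau)=H(x,\tau)/\sum_{x'}H(x',\tau)$. The *total sensitivity* of $H$ is

$$\operatorname{sens}(H)=\sum_x\max_\tau P_H(x\mid\tau),$$

with $\operatorname{sens}(0)=0$. Its logarithm is the maximal leakage of the channel $\tau\mapsto x$ (Issa et al., 2020).

**Lemma 1.** *For nonnegative matrices:*

1. *The coarse rank does not increase when we take a submatrix, repeat columns, or multiply rows by nonnegative numbers.*
2. $\operatorname{cr}(H\odot H')\le\operatorname{cr}(H)\operatorname{cr}(H')$.
3. *If $H'=e^{\pm\varepsilon}H$, then $\operatorname{cr}(H')\le e^{2\varepsilon}\operatorname{cr}(H)$.*
4. $\operatorname{sens}(H)\le\operatorname{cr}(H)$.

Our replacement for TT-rounding selects and reweights a few rows so that *every* column sum is preserved in relative terms.

**Lemma 2.** *Let $H\ne0$ be a nonnegative rational $M\times K$ matrix and let $0<\eta\le1/4$. There is a deterministic procedure $\operatorname{round}(H,\eta)$ that returns a vector $\boldsymbol u\ge0$ with*

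$$\sum_xu_xH(x,\tau)=e^{\pm4\eta}\sum_xH(x,\tau)\qquad\text{for all }\tau. \tag{1}$$

*The vector has at most $N$ nonzero entries, where $N\le8\operatorname{sens}(H)\,\eta^{-2}\lceil\log_2 2K\rceil$. These entries are dyadic rationals of $O(\log MN)$ bits. The time is polynomial in $1/\eta$ and the bit length of the input.*

*For $\gamma\in(0,1]$, a randomized version has $\mathbb E\,u_x=1$ for all $x$ and satisfies (1) with probability at least $1-\gamma$. It obeys the same bound on $N$ with $2K/\gamma$ in place of $2K$.*

The distortion $C$ thus affects the number of rows kept, and has no effect on the accuracy.

## 5. Markov random fields as hierarchies of tensors

### 5.1. Blocks and bundles

A *hierarchy of width* $\Delta\ge2$ has levels $k=0,\dots,h$. Each level consists of a partition of the factors into *blocks* and a family of disjoint nonempty sets of variables, called *bundles*. A variable *occurs* in a block if it is an argument of one of the block's factors. We require the following.

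- **(H1)** At level 0 the blocks are the single factors and the bundles are the single variables. Level $h$ has one block and no bundles.
- **(H2)** At each level, a variable that occurs in two blocks lies in a bundle. All variables of a bundle occur in the same blocks, which are said to *touch* the bundle.
- **(H3)** A block of level $k+1$ is a union of at most $\Delta$ blocks of level $k$, its *children*. A bundle of level $k+1$ is a union of bundles of level $k$, its *parts*.
- **(H4)** A block touches at most $\Delta$ bundles, and a bundle touches at most $\Delta$ blocks.

The hierarchy is part of the input. Let $B$ be the number of bundles over all levels.

Let $\partial A$ be the union of the bundles that touch a block $A$. The *block tensor* $\mathbf Z_A(\boldsymbol x_{\partial A})$ is the product of the factors of $A$, summed over the variables of $A$ outside $\partial A$. For a bundle $b\subseteq\partial A$, let $Z_{A,b}$ be its unfolding with rows $\boldsymbol x_b$ and columns $\boldsymbol x_{\partial A\setminus b}$.

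We also define $H_b^*=\prod_{A\text{ touches }b}\mathbf Z_A$. Its rows are the assignments to $b$, and its columns are the assignments $\tau$ to the other bundles of these blocks. Whenever $\tau$ has positive probability, the normalized column $\tau$ is the conditional law of $\boldsymbol x_b$ given $\tau$. Our two parameters are

$$R=\max\Big\{1,\ \max_{A,b}\operatorname{cr}(Z_{A,b})\Big\},\qquad S=\max_b\operatorname{sens}(H_b^*).$$

Lemma 1 gives $S\le R^\Delta$. Nothing is assumed about the ranks of $\widehat{\mathbf P}$ itself, which Novikov et al. (2014) found to grow very quickly on grids.

### 5.2. The grid

A *grid MRF* has its variables on $\{0,\dots,L\}^2$ and one factor for each unit cell, whose arguments are the four corners of the cell. A nearest-neighbor model takes this form once each vertex and edge factor is assigned to a cell containing it.

For $j=0,\dots,\lfloor\log_2L\rfloor$, cut the square horizontally and vertically at the coordinates $\lfloor iL/2^j\rfloor$. These partitions are nested, and the side lengths of each rectangle differ by at most one. The *dyadic hierarchy* starts with the unit cells and continues with these partitions from finest to coarsest. Its bundles are the individual corners of the rectangles and their nonempty open sides. A final level consists of the whole square without bundles. This hierarchy has width 8, and we always use it for grid MRFs.

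## 6. Partition function

### 6.1. The algorithm

For each bundle $b$ of the current level, the algorithm stores a list $X_b\subseteq[d]^b$ with positive weights $w_b$. For each block $A$ it stores a table $\mathbf T_A$, indexed by the listed values of the bundles touching $A$.

Consider a block $A$ of the next level and a current bundle that touches a child of $A$. By (H2) and (H3), this bundle is either contained in $\partial A$, or is disjoint from $\partial A$ and touches only children of $A$. Let $\operatorname{in}(A)$ be the set of bundles of the second kind. The *merge* step sets

$$X_b=\prod_{b'\text{ part of }b}X_{b'},\qquad w_b(\boldsymbol x_b)=\prod_{b'\text{ part of }b}w_{b'}(\boldsymbol x_{b'}), \tag{2}$$

$$\mathbf T_A(\boldsymbol x_{\partial A})=\sum_{\substack{\boldsymbol x_{b'}\in X_{b'}\\ b'\in\operatorname{in}(A)}}\ \prod_{b'\in\operatorname{in}(A)}w_{b'}(\boldsymbol x_{b'})\prod_{A'\text{ child of }A}\mathbf T_{A'}(\boldsymbol x_{\partial A'}). \tag{3}$$

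Merging is exact but lengthens the lists. To shorten $X_b$ we form the matrix

$$H_b(\boldsymbol x_b,\tau)=w_b(\boldsymbol x_b)\prod_{A\text{ touches }b}\mathbf T_A(\boldsymbol x_b,\tau), \tag{4}$$

where $\tau$ ranges over the currently listed values of the other bundles of these blocks. The rest of the network sees $b$ only through a nonnegative combination of the column sums of $H_b$. These are the quantities that lemma 2 preserves.

**Algorithm 1.** Approximate the partition function.

> **Input:** factors, hierarchy, precision $\varepsilon$.
>
> 1. Set $\eta:=\varepsilon/(4B)$. At level 0 set $X_b:=[d]$ and $w_b:=1$, and let the tables be the factors.
> 2. For $k:=1,\dots,h$:
>    - Build the lists, weights and tables of level $k$ by (2) and (3).
>    - For each bundle $b$ of level $k$ in turn:
>      - Form $H_b$ by (4). If $H_b=0$, return 0.
>      - Set $\boldsymbol u_b:=\operatorname{round}(H_b,\eta)$ and $w_b:=\boldsymbol u_b\odot w_b$.
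>      - Delete the values of weight zero from $X_b$.
> 3. Return the single entry $\tilde Z$ of the table of level $h$.

### 6.2. Analysis of algorithm 1

The analysis rests on one invariant: every partial contraction of the stored network is close to the corresponding exact one.

**Lemma 3.** *Suppose that $t$ roundings have been performed. Let $\mathcal A$ be a set of current blocks, and let $\mathcal B$ be a set of current bundles that touch only blocks of $\mathcal A$. Let $\boldsymbol y$ assign listed values to the other bundles touching $\mathcal A$. Then*

$$\sum_{\substack{\boldsymbol x_b\in X_b\\ b\in\mathcal B}}\ \prod_{b\in\mathcal B}w_b(\boldsymbol x_b)\prod_{A\in\mathcal A}\mathbf T_A(\boldsymbol x,\boldsymbol y)\;=\;e^{\pm t\varepsilon/B}\sum_{\substack{\boldsymbol x_b\in[d]^b\\ b\in\mathcal B}}\ \prod_{A\in\mathcal A}\mathbf Z_A(\boldsymbol x,\boldsymbol y). \tag{5}$$

In particular, each table is within $e^{\pm\varepsilon}$ of a subtensor of the true block tensor. It therefore inherits the coarse rank of that tensor. The distortion $C$ is paid afresh at each level and does not compound.

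**Theorem 1.** *For every MRF with a hierarchy of width $\Delta$, algorithm 1 returns $\tilde Z=e^{\pm\varepsilon}Z$. It uses at most*

$$(\mathsf{len}\cdot R/\varepsilon)^{c(\Delta)}$$

*bit operations, where $c(\Delta)$ depends only on $\Delta$. The algorithm is deterministic and is not given $R$.*

**Corollary 1.** *Consider a grid MRF, and order the boundary variables of each dyadic block cyclically, starting at a corner. Suppose that for every block $A$ there exists a tensor $\mathbf G_A$ of TT-rank at most $r$ with*

$$\mathbf G_A\le\mathbf Z_A\le C\,\mathbf G_A .$$

*Then algorithm 1 approximates $Z$ within $e^{\pm\varepsilon}$ in time $(\mathsf{len}\cdot Cr/\varepsilon)^{O(1)}$, with an absolute exponent.*

Indeed, a bundle $b$ is an interval in this order. So $\mathbf G_A$ depends on $\boldsymbol x_b$ only through a matrix with at most $r^2$ entries, and does so linearly. Hence $R\le Cr^2$.

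If $Z>0$, marginals need no further assumption. Multiply one factor containing $x_i$ by $1+\mathbb 1[x_i=a]$. Each entry of each block tensor grows by a factor in $[1,2]$, so $R$ at most doubles. The new partition function is $Z\cdot(1+\mathbf P(x_i=a))$. Two runs therefore give the marginal with additive error $O(\varepsilon)$.

### 6.3. Sampling

The *randomized variant* uses the randomized version of lemma 2 with $\gamma=\varepsilon/B$. It checks (1) after each rounding and aborts if the check fails. At the end it draws a configuration from the top level down. Given $\boldsymbol x_{\partial A}$, it draws the bundles of $\operatorname{in}(A)$ with probabilities proportional to the terms of (3). We allow exact draws from explicitly listed rational distributions.

**Theorem 2.** *For an MRF with $Z>0$ and a hierarchy of width $\Delta$, the randomized variant has the following properties.*

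1. *It aborts with probability at most $\varepsilon$, and otherwise $\tilde Z=e^{\pm\varepsilon}Z$.*
2. *The law of its configuration, with abortion as an extra outcome, is within $3\varepsilon$ of $\mathbf P$ in total variation.*
3. *With probability at least $1-\varepsilon$ it runs in time $(\mathsf{len}\cdot S/\varepsilon)^{c'(\Delta)}$, where $c'(\Delta)$ depends only on $\Delta$.*

### 6.4. The Frobenius norm is not enough

Unless P = NP, corollary 1 has no analogue for the norm used in TT-rounding.

**Theorem 3.** *For some constant $d$, it is NP-hard to decide whether a grid MRF with $d$ labels has $Z>0$. This holds even under the promise that every dyadic block satisfies $\|\mathbf Z_A-\mathbf G_A\|_F\le2^{-n}\|\mathbf Z_A\|_F$ for some $\mathbf G_A$ of TT-rank at most 2.*

## 7. Applications

In this section all models are nearest-neighbor MRFs on the square grid with strictly positive vertex and edge factors.

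### 7.1. Bounded influence

Consider a side of length $a\ge3$ of a dyadic block. Choose coordinates in which the block is $[0,a]\times[0,a']$, with $a'\ge a-1$, and the side is at the bottom. The *tent* over this side is

$$\Gamma=\{(i,\min\{i,a-i\}):\ 1\le i\le a-1\}.$$

A tent vertex of height $t$ has distance at least $t$ from the bottom, left and right sides, and at least $\max\{1,t-1\}$ from the top. So its distance from the boundary is at least $t/2$.

**Lemma 4.** *Let $b$ be an open side of a block $A$, with tent $\Gamma$. Suppose that, for any two assignments to $\partial A$, the conditional laws of $\boldsymbol x_\Gamma$ have overlap at least $\alpha>0$. Then $\operatorname{cr}(Z_{A,b})\le d^2\alpha^{-4}$.*

An inverse-polynomial chance of coupling is therefore sufficient. It follows from a local condition. Let $\Lambda_k(v)$ be the box of $\ell_\infty$-radius $k$ around $v$, and let $\kappa\ge2$ be an integer. We say that a model has *$(\kappa,c)$-overlap* if the following holds for every $k\ge0$ and $v$ such that $\Lambda_{\kappa k}(v)$ lies in the grid:

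> For every vertex set $U$ and any two assignments to $U$ that agree on $U\cap\Lambda_{\kappa k}(v)$, the two conditional laws of $\boldsymbol x_{\Lambda_k(v)}$ have overlap at least $c$.

Strong spatial mixing asks that this overlap tend to one exponentially fast in $k$. Here it only has to stay away from zero.

**Theorem 4.** *Fix $\kappa\ge2$ and $c\in(0,1)$. Every positive nearest-neighbor grid model with $(\kappa,c)$-overlap satisfies $R\le d^2L^{O(\kappa\log(1/c))}$. Hence algorithm 1 is a deterministic fully polynomial approximation scheme for these models.*

### 7.2. The Ising model up to the critical point

Let $x_v\in\{-1,+1\}$ and

$$\widehat{\mathbf P}(\boldsymbol x)=\exp\Big(\sum_{uv}J_{uv}x_ux_v+\sum_vg_vx_v\Big),$$

where $uv$ ranges over the grid edges. The critical coupling is $\beta_c=\frac12\ln(1+\sqrt2)$.

**Theorem 5.** *There is an absolute constant $c>0$ such that the model has $(10,c)$-overlap whenever $0\le J_{uv}\le\beta_c$ for all edges, whatever the fields $g_v\in\mathbb R$. For all such models, algorithm 1 approximates $Z$ within $e^{\pm\varepsilon}$ in time $(\mathsf{len}/\varepsilon)^{O(1)}$, with an absolute exponent.*

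### 7.3. Random fields

**Theorem 6.** *Let $J_{uv}=\beta$ for a fixed $\beta>0$, and let the $g_v$ be independent Gaussians with a fixed mean and a fixed positive variance. With probability at least $1-1/n$ over the fields, $R\le n^{O(1)}$, where the exponent depends only on the fixed parameters. For those fields algorithm 1 runs in time polynomial in $\mathsf{len}$ and $1/\varepsilon$.*

## 8. Conclusion

On a hierarchy of bounded width, the existence of crude entrywise low-rank approximations of the block tensors is enough to compute the partition function and the marginals accurately, and to sample. The condition is weak enough to hold at the Ising critical point in arbitrary fields.

Our theorems concern a new algorithm, and do not show that TT-rounding itself is efficient. We do not know whether it suffices to assume low coarse rank only along a single sweep through the model, as in the scheme of Novikov et al. (2014). We also leave open whether theorem 2 can be derandomized. In three dimensions adjacent faces interact along whole edges, so we expect that a weaker condition than ours is needed there.

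## Supplementary material

### A. Coarse rank and rounding

**Proof of lemma 1.** If $G\le H\le CG$, then $G\ge H/C\ge0$. For part 1, apply the same operation to $G$. For part 2, use $G\odot G'$, whose rank is at most the product of the ranks. For part 3, use $e^{-\varepsilon}G$.

For part 4, note that $G$ and $H$ have the same zero columns and that $P_H\le CP_G$. The normalized columns $P_G(\cdot\mid\tau)$ span a space of dimension $\rho=\operatorname{rank}G$. Choose $\rho$ of them, $\tau_1,\dots,\tau_\rho$, that span the largest volume. By Cramer's rule, every normalized column is a combination of these with coefficients in $[-1,1]$. Hence

$$\max_\tau P_G(x\mid\tau)\le\sum_{i=1}^{\rho}P_G(x\mid\tau_i).$$

Summing over $x$ gives $\operatorname{sens}(H)\le C\rho$. ∎

**Proof of lemma 2.** Zero columns satisfy (1) automatically, so we discard them. Let $s_x$ be the least integer power of two that is at least $\max\{1/M,\max_\tau P_H(x\mid\tau)\}$, and put $s=\sum_xs_x$. Since $\operatorname{sens}(H)\ge1$,

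$$1\le s\le2(\operatorname{sens}(H)+1)\le4\operatorname{sens}(H).$$

Let $N$ be the least power of two with $N\ge s\eta^{-2}\lceil\log_22K\rceil$, and put $\mu=N/s$.

The function $Y_\tau(x)=P_H(x\mid\tau)/s_x$ takes values in $[0,1]$. It has mean $1/s$ under the distribution $\pi(x)=s_x/s$. For a sequence of rows $x_1,\dots,x_t$ define

$$\Phi_t=\sum_\tau\left[\prod_{j\le t}\frac{1+\eta Y_\tau(x_j)}{1+\eta/s}+\prod_{j\le t}\frac{1-\eta Y_\tau(x_j)}{1-\eta/s}\right].$$

The average of $\Phi_{t+1}$ over $x_{t+1}\sim\pi$ equals $\Phi_t$. Choosing each row to minimize $\Phi_{t+1}$ therefore gives $\Phi_N\le\Phi_0\le2K\le e^{\eta^2\mu}$.

Put $V_\tau=\sum_{j\le N}Y_\tau(x_j)$. Convexity gives $(1\pm\eta)^y\le1\pm\eta y$ for $y\in[0,1]$. Each product in $\Phi_N$ is at most $\Phi_N$, so

$$(1+\eta)^{V_\tau}\le e^{\eta^2\mu+\eta\mu},\qquad(1-\eta)^{V_\tau}\le e^{\eta^2\mu-\eta\mu}.$$

Using $\ln(1+\eta)\ge\eta/(1+\eta)$ and $-\ln(1-\eta)\le\eta/(1-\eta)$, we obtain

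$$e^{-4\eta}\le(1-\eta)^2\le V_\tau/\mu\le(1+\eta)^2\le e^{4\eta}.$$

Set $u_x=\frac{s}{Ns_x}\,|\{j:x_j=x\}|$. Then $\sum_xu_xP_H(x\mid\tau)=V_\tau/\mu$, which proves (1). The bit bound holds because $N$ and the numbers $s_x\in[1/M,1]$ are powers of two. Finally, $s\le M$, and $\Phi_t$ is a sum of at most $2K$ products of at most $N$ rationals. It can therefore be evaluated exactly in polynomial time.

In the randomized version, define $N$ using $2K/\gamma$ and draw the rows independently from $\pi$. Then $\mathbb E\,u_x=1$. By Markov's inequality, $\Phi_N\le2K/\gamma\le e^{\eta^2\mu}$ with probability at least $1-\gamma$, and (1) follows as before. ∎

### B. The algorithm

**Proof of lemma 3.** We use induction on the steps. At level 0 the two sums coincide.

Consider a merge and a pair $(\mathcal A,\mathcal B)$ of the new level. Let $\mathcal A'$ consist of the children of the blocks in $\mathcal A$. Let $\mathcal B'$ consist of the parts of the bundles in $\mathcal B$, together with the bundles in $\operatorname{in}(A)$ for $A\in\mathcal A$. The bundles of $\mathcal B'$ touch only blocks of $\mathcal A'$. By (2) and (3), the left sum in (5) for $(\mathcal A,\mathcal B)$ equals the left sum for $(\mathcal A',\mathcal B')$. By the definition of block tensors, the right sums are equal too.

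Now consider the rounding of a bundle $b$. If $b\notin\mathcal B$, the left sum is unchanged, and the set of admissible $\boldsymbol y$ can only shrink. If $b\in\mathcal B$, then $\mathcal A$ contains all blocks touching $b$. The left sum is then $\sum_\tau\lambda(\tau)\sum_{\boldsymbol x_b}H_b(\boldsymbol x_b,\tau)$, where the coefficients $\lambda(\tau)\ge0$ do not involve $w_b$. By (1), rounding changes it by a factor $e^{\pm4\eta}=e^{\pm\varepsilon/B}$. ∎

**Proof of theorem 1.** *Accuracy.* There are at most $B$ roundings. Apply (5) with all current blocks and all current bundles, so that the right sum is $Z$. At level $h$ the left sum is $\tilde Z$. If the algorithm stops because some $H_b=0$, the left sum is zero at that moment, and so $Z=0$.

*Sensitivity.* Apply (5) with $\mathcal A=\{A\}$ and $\mathcal B=\emptyset$. It shows that $\mathbf T_A=e^{\pm\varepsilon}\mathbf Z_A$ on listed values. So, up to row scaling, $H_b$ is an entrywise product of at most $\Delta$ matrices, each within $e^{\pm\varepsilon}$ of a submatrix of some $Z_{A,b}$ with repeated columns. Lemma 1 gives

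$$\operatorname{sens}(H_b)\le\operatorname{cr}(H_b)\le\sigma:=(e^2R)^\Delta. \tag{6}$$

*List lengths.* Put $a=16\sigma\eta^{-2}\Delta^4$ and $N_0=\max\{d,a^2\}$. We claim that all lists have length at most $N_0$ at the end of each level. This holds at level 0.

A bundle has at most $\Delta^2$ parts. To see this, fix a block touching it; each part touches one of the children of that block. So after a merge all lists have length at most $N_0^{\Delta^2}$. The columns of $H_b$ involve at most $\Delta^2$ bundles, so there are at most $N_0^{\Delta^4}$ columns. By lemma 2 and (6), the rounded list has length at most

$$8\sigma\eta^{-2}\,(2+\Delta^4\log_2N_0)\le a\log_2N_0\le a\sqrt{N_0}\le N_0 .$$

This proves the claim. All tables, matrices and sums in the algorithm therefore have size $N_0^{O(\Delta^4)}$.

*Bit lengths.* Clear the denominators of each factor. A weight is then a product of at most $B$ multipliers, each a dyadic rational of $O(\Delta^2\log N_0)$ bits. Unrolling (3) shows that a table entry is a sum of at most $d^n$ terms. Each term is a product of at most $m$ input integers and at most $B$ multipliers. Hence all weights and table entries have bit length polynomial in $\mathsf{len}$ and $\log N_0$. Together with lemma 2, this gives the time bound. ∎

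**Proof of theorem 2.** A union bound gives the probability of abortion. The proof of lemma 3 uses only (1), so the lemma holds until the run aborts. This proves part 1.

Fix a configuration $\boldsymbol x$ and any collection of bundles. Follow the product of the multipliers $u_b(\boldsymbol x_b)$ of these bundles as they are generated. Set the product to zero if a required value is unlisted or the run aborts. Each new multiplier has conditional mean one, so the product is a nonnegative supermartingale. Its expectation is thus at most one.

Take the collection of all rounded bundles, and let $W(\boldsymbol x)=\widehat{\mathbf P}(\boldsymbol x)\prod_bu_b(\boldsymbol x_b)$ with the same convention. Then $\mathbb E\,W(\boldsymbol x)\le\widehat{\mathbf P}(\boldsymbol x)$. On a run that does not abort, unrolling (2) and (3) gives $\tilde Z=\sum_{\boldsymbol x}W(\boldsymbol x)$. The probabilities in the top-down pass telescope to $W(\boldsymbol x)/\tilde Z$. Since $\tilde Z\ge e^{-\varepsilon}Z$, the output equals $\boldsymbol x$ with probability at most $e^\varepsilon\mathbf P(\boldsymbol x)$. The total variation distance is therefore at most $(e^\varepsilon-1)+\varepsilon\le3\varepsilon$. This proves part 2.

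Next take the collection of rounded bundles of lower levels that lie inside a bundle $b$. It shows that $\mathbb E\,w_b(\boldsymbol x_b)\le1$ just before $b$ is rounded, where the weight is zero for unlisted values and aborted runs. Apply (5) to the blocks touching $b$, once with $\mathcal B=\emptyset$ and once with $\mathcal B=\{b\}$. The first application bounds the entries of $H_b$ from above, and the second bounds its column sums from below. Together they give

$$P_{H_b}(\boldsymbol x_b\mid\tau)\le e^{2\varepsilon}\,w_b(\boldsymbol x_b)\,P_{H_b^*}(\boldsymbol x_b\mid\tau).$$

Hence $\mathbb E\operatorname{sens}(H_b)\le e^2S$, where the sensitivity is counted as zero if the run has already aborted. By Markov's inequality and a union bound, all sensitivities encountered are at most $e^2SB/\varepsilon$ with probability at least $1-\varepsilon$. On this event, the bounds on list lengths and bit lengths in the proof of theorem 1 apply with

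$$\sigma=e^2S\,(B/\varepsilon)\big(1+\lceil\log_2(1/\gamma)\rceil\big).$$

This proves part 3. ∎

**Proof of theorem 3.** For a suitable fixed alphabet, deciding $Z>0$ is NP-hard for grid MRFs with 0/1 cell factors. This is the Cook–Levin tableau, with each label holding two adjacent symbols so that $2\times2$ windows suffice. Surround such an instance by a frame of vertices whose labels are forced.

Add two labels $*$ and $\#$, and let $d$ be the new number of labels. Give each cell the value $M=(2d)^n$ on the two constant assignments with a new label. Give it the value zero on all other assignments containing a new label. Make two exceptions: the lower left cell forbids $*$, and the upper right cell forbids $\#$.

The cells of a block are connected. So a configuration of positive weight in a block either uses only old labels, or is constantly $*$, or is constantly $\#$. In particular $Z$ is unchanged.

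Because of the frame, the tensor of the whole square has at most one nonzero entry. Every other block misses one of the two exceptional cells. Its tensor has one or two entries of size at least $M$, and its remaining entries sum to at most $d^n$. Keeping only the large entries gives TT-rank at most 2 and relative Frobenius error at most $d^n/M=2^{-n}$. ∎

### C. Applications

**Proof of lemma 4.** The function $j-\min\{i,a-i\}$ of a vertex $(i,j)$ changes by at most one along an edge. It is negative on $b$, zero exactly on $\Gamma$ and the two bottom corners, and positive on the rest of $\partial A$. So $\Gamma$ and these two corners separate $b$ from the rest of the boundary.

Fix the labels of the two corners. Write $x$, $s$ and $y$ for assignments to $b$, to $\Gamma$ and to the rest of the boundary. The corresponding submatrix of $Z_{A,b}$ has the form $Q(x,y)=\sum_sf(x,s)\,g(y,s)$, and the conditional law on $\Gamma$ is $\nu_{xy}(s)=f(x,s)g(y,s)/Q(x,y)$. For all $s$ we therefore have

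$$\nu_{xy}(s)\,\nu_{x'y'}(s)\,Q(x,y)\,Q(x',y')=\nu_{xy'}(s)\,\nu_{x'y}(s)\,Q(x,y')\,Q(x',y).$$

Take square roots and sum over $s$. For any two of these laws, $\alpha\le\sum_s\sqrt{\nu(s)\nu'(s)}\le1$. It follows that

$$\alpha^2\le\frac{Q(x,y)\,Q(x',y')}{Q(x,y')\,Q(x',y)}\le\alpha^{-2}.$$

Fix $x'$ and $y'$. The rank-one matrix $G(x,y)=\alpha^2Q(x,y')Q(x',y)/Q(x',y')$ satisfies $G\le Q\le\alpha^{-4}G$. Placing these matrices side by side for the $d^2$ choices of corner labels proves the lemma. ∎

**Proof of theorem 4.** A bundle with one variable has coarse rank at most $d$. So it suffices to treat sides of length $a\ge3$.

For a tent vertex $v$ of height $t$, let $k=\lfloor t/(3\kappa)\rfloor$. Since $\kappa k<t/2$, the box $\Lambda_{\kappa k}(v)$ lies inside the block and avoids its boundary. The box $\Lambda_k(v)$ contains the tent vertices of heights $t,\dots,t+k$ on the same slope, and $t+k+1>t\,(1+1/(3\kappa))$. Hence $p=O(\kappa\log L)$ such boxes cover $\Gamma$.

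Given two assignments to $\partial A$, couple the two configurations on $\Gamma$ box by box. Suppose that they agree on the part revealed so far. Let $U$ be that part together with $\partial A$. The two assignments to $U$ agree inside the next enlarged box. So the next part of $\Gamma$ can be made to agree with probability at least $c$.

The overlap on $\Gamma$ is thus at least $c^p$. Lemma 4 gives $R\le d^2c^{-4p}$, and theorem 1 gives the running time. ∎

For theorem 5 we use three published results.

**(F1)** (Karlin & Rinott, 1980.) Call a positive function on $\{\pm1\}^V$ log-supermodular if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$. Summing out variables preserves this property.

**(F2)** (Ding et al., 2021, Corollary 1.3.) For a ferromagnetic Ising model on a finite graph with fields in $[-\infty,\infty]$, the covariance of any two spins is at most their correlation in the same model with all fields zero.

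**(F3)** (Duminil-Copin et al., 2015, Theorems 3 and 4.) For each $\lambda>0$ there is $c_\lambda>0$ with the following property for all $k\ge1$. In the critical random-cluster model with $q=2$ and free boundary conditions on $[-k,(\lambda+1)k]\times[-k,2k]$, the rectangle $[0,\lambda k]\times[0,k]$ has an open horizontal crossing with probability at least $c_\lambda$.

We also use standard facts about the Ising and random-cluster models: Griffiths' inequality, the Edwards–Sokal coupling, the FKG inequality, comparison of boundary conditions and self-duality (see Grimmett, 2006).

**Proof of theorem 5.** *Single sites.* The neighbors of a vertex shift its field by at most $4\beta_c$ in either direction. So the conditional probability of either label varies by a factor of at most $e^{16\beta_c}$ over all conditions on other vertices. This gives overlap at least $e^{-16\beta_c}$ for $k=0$.

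*Reduction to one number.* Let $k\ge1$ and $I=\Lambda_k(v)$. Let $O$ be the set of vertices at $\ell_\infty$-distance exactly $10k$ from $v$. Take two assignments to $U$ that agree on $U\cap\Lambda_{10k}(v)$.

For $x\in\{\pm1\}^I$ and $y\in\{\pm1\}^O$, let $e^{F(x,y)}$ be the partition function of the model induced on $\Lambda_{10k}(v)$ with these values on $I$ and $O$. Here the vertices of $U$ strictly between $I$ and $O$ are pinned to their common values. Ferromagnetic weights are log-supermodular, also after pinning, so $F$ is supermodular by (F1). Write $+$ and $-$ for the constant assignments, and put

$$D(x,y)=F(x,y)-F(x,-)-F(-,y)+F(-,-),\qquad\theta=D(+,+).$$

By supermodularity, $D$ is nonnegative and is nondecreasing in both $x$ and $y$. Hence $0\le D\le\theta$.

Let $\pi(x)$ be proportional to $e^{F(x,-)}$ on the assignments $x$ consistent with the pins in $I$. Given $y$ and the pins inside the box, the law of $\boldsymbol x_I$ is proportional to $\pi(x)e^{D(x,y)}$. It is therefore at least $e^{-\theta}\pi$. By the Markov property, both conditional laws that we must compare are mixtures of such laws. Their overlap is thus at least $e^{-\theta}$, and it remains to bound $\theta$.

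*Removing the fields.* Contract $I$ and $O$ to single spins $z$ and $z'$, and treat the pins between them as infinite fields. The joint law of the two spins is proportional to

$$\exp\big(\tfrac{\theta}{4}zz'+\xi z+\xi'z'\big)$$

for some real $\xi,\xi'$. Add the fields $-\xi$ and $-\xi'$ at these spins. Their covariance then equals $\tanh(\theta/4)$.

By (F2) and Griffiths' inequality, $\tanh(\theta/4)$ is at most the correlation of $z$ and $z'$ in the contracted box with no fields, no pins and all original couplings equal to $\beta_c$. By the Edwards–Sokal coupling, this correlation is the probability that $z$ and $z'$ are connected in the critical $q=2$ random-cluster model on the contracted box.

*A separating circuit.* In the dual lattice, place four rectangles of size $11k\times k$ along the square frame around $v$ with radii $4k+\frac12$ and $5k+\frac12$. Lengthwise dual crossings of all four contain a circuit that separates $I$ from $O$. Each rectangle is at distance at least $k+2$ from $I\cup O$. By self-duality, comparison of boundary conditions and (F3), each is crossed with probability at least $c_{11}$. By the FKG inequality, all four are crossed with probability at least $c_{11}^4$.

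Hence $\tanh(\theta/4)\le1-c_{11}^4$, so $\theta$ is bounded by an absolute constant. Theorem 4 completes the proof. ∎

**Proof of theorem 6.** Consider the ball of graph radius $\rho$ around a vertex $v$. Let $\delta_v\ge0$ be the difference between the probabilities of $x_v=+1$ under plus and minus conditions on the boundary of this ball. Aizenman et al. (2019, Theorem 1.1) prove that $\mathbb E\,\delta_v\le C_1e^{-c_1\rho}$, with constants $C_1\ge1$ and $c_1>0$ that depend only on the fixed parameters. See also Ding & Xia (2021).

Take $\rho=\lceil c_1^{-1}\ln(4C_1n^2)\rceil$. By Markov's inequality, with probability at least $1-1/n$ we have $\sum_v\delta_v\le1/4$, where the sum is over the vertices whose balls lie in the grid. Fix such fields.

Consider a tent $\Gamma$ in a block $A$, and let $\Gamma_1$ be its part of height greater than $2\rho$. The balls around the vertices of $\Gamma_1$ lie inside the block. By monotonicity, the probability of $x_v=+1$ for $v\in\Gamma_1$ varies by at most $\delta_v$ over all assignments to $\partial A$. A monotone coupling then shows that the law of $\boldsymbol x_{\Gamma_1}$ under any boundary assignment is within total variation distance $1/4$ of its law under the all-plus assignment. So any two boundary assignments give overlap at least $1/2$ on $\Gamma_1$.

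At most $4\rho$ vertices of $\Gamma$ remain. Couple them one at a time. As in the single-site step of theorem 5, each agrees with conditional probability at least $e^{-16\beta}$. The overlap on $\Gamma$ is therefore at least $\frac12e^{-64\beta\rho}=n^{-O(1)}$, simultaneously for all tents. Lemma 4 and theorem 1 finish the proof. ∎
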